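# A linear programming formulation of Mader's openly disjoint paths problem, with costs and vertex capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a linear program for packing $T$-paths in a graph $G=(V,E)$ with integer capacities on the non-terminal vertices. It has $O(|T||E|)$ variables and an explicit exponential family of parity constraints. Its optimum is the minimum cost of an integer packing, for every cost function that is nonnegative on the edges between non-terminals. The main step shows that, for unit capacities, a suitable colouring of the edges turns the problem into a single weighted matching problem. We do not give a polynomial-time separation algorithm for the parity constraints.

**Keywords:** disjoint paths, vertex capacities, polyhedral description, matching

## 1 Introduction

Throughout, $G=(V,E)$ is a simple graph and $T\subseteq V$ is a stable set of *terminals*. The vertices of $I:=V\setminus T$ are *inner*, and so are the edges with both ends in $I$. A *$T$-path* joins two distinct terminals through inner vertices. We write $\delta(S)$ for the set of edges with exactly one end in $S$, and $y(D)$ for $\sum_{e\in D}y_e$.

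Given positive integers $b(w)$ for $w\in I$, a *$b$-packing* is a family of $T$-paths, repetitions allowed, such that each $w\in I$ lies on at most $b(w)$ of them. Its *load* $y\in\mathbb Z_+^E$ counts the paths on each edge, and its cost under $c\in\mathbb R^E$ is $c\cdot y$. We call $c$ *admissible* if it is nonnegative on the inner edges. Edges at terminals may have negative cost, so maximizing the number of paths is a special case. Edge capacities, parallel edges and edges between terminals are covered by subdividing.

For $b\equiv1$ the paths are *openly disjoint*, and their maximum number is given by a theorem of Mader [11] (see [15, Chapter 73]).

**Theorem 1.1 (Mader)** *The maximum number of openly disjoint $T$-paths is the minimum of $|U_0|+\sum_{i\ge1}\lfloor |B_i|/2\rfloor$. The minimum ranges over the partitions $U_0,U_1,\dots,U_n$ of $I$ such that every $T$-path meets $U_0$ or uses an edge spanned by some $U_i$. Here $B_i$ is the set of vertices of $U_i$ with a neighbour outside $U_0\cup U_i$.*

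The edge-disjoint version is well understood polyhedrally. Keijsper, Pendavingh and Stougie [10] showed that flow constraints and odd-set constraints give the maximum number of paths. Karzanov [9] solved the problem with edge costs, and Burlet and Karzanov [2] derived polyhedral descriptions from his result. Hirai and Pap [7] added tree-metric weights on the pairs of terminals.

Less is known for vertex capacities. Pap [13] treated openly disjoint paths with weights on terminal pairs but without edge costs. Babenko and Karzanov [1] treated the fractional problem with costs. Minimum-cost openly disjoint paths can be found in polynomial time, through Yamaguchi's reduction [16] to the weighted linear matroid parity algorithm of Iwata and Kobayashi [8]. That route does not provide linear inequalities for the packings, and we know of no earlier explicit linear program for the problem with costs.

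We give such a program for all capacities $b$ and all admissible costs (Theorem 2.2). It is derived from a min-max relation for $b\equiv1$ (Theorem 3.1). Colour the edges by terminals, and forbid a terminal to be joined to itself only along edges that all have its colour. This relaxation is a matching problem, and for some colouring it is exact. The only result we import is the Edmonds–Johnson description of bidirected flows. In particular, Theorem 1.1 is not used. For $b\equiv1$ the results extend to Pap's non-returning paths (Section 6).

Reducing path packing to matching goes back to Gallai [4], and Schrijver's proof of Mader's theorem [14] is an induction that ends in Gallai's case. Splitting a vertex according to terminals appears in the work on fractional multiflows in [1, 6].

## 2 Linear programming formulation

There is a variable $y_e$ for each edge. For each terminal $t$ and each edge $ij$ there are variables $g^t_{ij}$ and $g^t_{ji}$. For a packing, $y$ is its load, and $g^t$ is the net flow obtained by directing the paths with end $t$ away from $t$. Put $\ell(w):=y(\delta(w))/2$. Every $b$-packing satisfies

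$$
\begin{aligned}
g^t_{ij}=-g^t_{ji}&\le y_{ij} &&\forall t\in T,\ \forall (i,j)\text{ with } ij\in E, &&(1)\\
\textstyle\sum_{i:\,iw\in E} g^t_{iw}&=0 &&\forall t\in T,\ \forall w\in I, &&(2)\\
g^t_{tj}&=y_{tj} &&\forall t\in T,\ \forall tj\in E, &&(3)\\
\ell(w)&\le b(w) &&\forall w\in I. &&(4)
\end{aligned}
$$

The odd-set constraints of [10] say that some edge of an odd cut is unused. With vertex capacities, the unused capacity may sit at a vertex, and we must say through which edges and by which terminal that vertex would be filled.

A *gate system* consists of sets $S,F\subseteq I$ and, for each $w\in F$, a terminal $\tau(w)$ and a set $D_w\subseteq\delta(w)\cap\delta(S)$. We require $\tau(u)=\tau(w)$ whenever the edge $uw$ lies in both $D_u$ and $D_w$. The system is *odd* if $b(F)$ is odd. For $w\in F$ and $e=iw$, put
$$a_w(e):=\tfrac12\bigl(y_e+g^{\tau(w)}_{iw}\bigr).$$
The *gate constraints* are

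$$
\Phi:=y(\delta(S))+\sum_{w\in F}\Bigl(b(w)-2\sum_{e\in D_w}a_w(e)\Bigr)\ \ge\ 1\qquad\text{for every odd gate system.}\tag{5}
$$

When the sets $D_w$ are disjoint, (5) reads
$$y\Bigl(\delta(S)\setminus\bigcup_{w\in F}D_w\Bigr)+\sum_{w\in F}\Bigl(b(w)-\sum_{iw\in D_w}g^{\tau(w)}_{iw}\Bigr)\ge1 .$$
So some other edge of the cut is used, or some $w\in F$ is not filled by paths arriving from $\tau(w)$ through $D_w$.

For an example, take an inner triangle $w_1w_2w_3$, join each $w_i$ to a terminal $t_i$ by two paths of length two, and let $b\equiv1$. A packing has at most one path. There is a fractional packing of value $3/2$ with $y\equiv1/2$, and it satisfies all odd-set constraints of [10]. It violates (5) for $S=F=\{w_1,w_2,w_3\}$, $\tau(w_i)=t_i$ and $D_{w_i}=\delta(w_i)\cap\delta(S)$.

It will be useful to write $\Phi$ as a sum of nonnegative terms. By (1) and (2),

$$
0\le a_w(e)\le y_e,\qquad \sum_{e\in\delta(w)}a_w(e)=\ell(w),\qquad a_u(uw)+a_w(uw)=y_{uw}\ \text{ if }\tau(u)=\tau(w).\tag{6}
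$$

Let $\varepsilon_w(e)=-1$ if $e\in D_w$, and $\varepsilon_w(e)=1$ otherwise. The middle part of (6) gives

$$
\Phi=\sum_{w\in F}\bigl(b(w)-\ell(w)\bigr)+\sum_{e\in E}\varphi(e),\qquad 
\varphi(e):=y_e\,[e\in\delta(S)]+\sum_{w\in F\cap e}\varepsilon_w(e)\,a_w(e).\tag{7}
$$

All terms of these two sums are nonnegative. For the first sum this is (4). For $\varphi(e)$ it follows from (6): a minus sign occurs only if $e\in\delta(S)$, and two minus signs occur only if both ends of $e$ have the same terminal.

**Proposition 2.1** *Every $b$-packing satisfies (5).*

*Proof.* Give each path a uniformly random direction. The *$t$-direction* of a path is away from $t$ if $t$ is one of its ends, and is the random direction otherwise. Let $A_w(e)$ be the number of paths that enter $w$ along $e$ in their $\tau(w)$-direction. Its expectation is $a_w(e)$.

For every outcome, the numbers $A_w(e)$ satisfy (6). Replacing $a$ by $A$ in $\Phi$ therefore gives a nonnegative integer, by (7). This integer is odd, because $b(F)$ is odd and every $T$-path crosses $\delta(S)$ an even number of times. So it is at least $1$, and so is its expectation $\Phi$. ∎

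**Theorem 2.2** *For every admissible $c$, the minimum of $c\cdot y$ subject to (1)–(5) equals the minimum cost of a $b$-packing.*

The proof occupies Sections 3–5. Let $K$ be the cone of nonnegative vectors supported on the inner edges. The admissible vectors form the dual cone of $K$, so the theorem has the following polyhedral form.

**Corollary 2.3** *We have*
$$\operatorname{conv}\{\text{loads of $b$-packings}\}+K=\{y\mid (y,g)\text{ satisfies (1)–(5) for some }g\}+K .$$
*In particular, the maximum number of paths in a $b$-packing is the maximum of $\frac12\sum_{t\in T}y(\delta(t))$ subject to (1)–(5).*

One can also prescribe the number $r(t)\geq 1$ of paths ending at each terminal $t$. Make $t$ an inner vertex of capacity $r(t)$, attached to a new terminal $t'$. Constraints (1)–(4) imply $y_{t't}\le r(t)$, so the equations $y_{t't}=r(t)$ define a face of the polyhedron above.

## 3 Colouring the edges

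In this section and the next, $b\equiv1$ and $c$ is admissible.

A *route* is a $T$-path or a circuit containing exactly one terminal. A *colouring* is a map $\kappa:E\to T$ that gives every edge at a terminal $t$ the colour $t$. A *$\kappa$-packing* is a set of routes, none of them monochromatic and no two sharing an inner vertex. Let $\gamma(\kappa)$ be the minimum cost of a $\kappa$-packing. The two end edges of a $T$-path have different colours, so openly disjoint $T$-paths form a $\kappa$-packing for every $\kappa$.

**Theorem 3.1** *The minimum cost of a set of openly disjoint $T$-paths equals $\max_\kappa\gamma(\kappa)$.*

We first express $\gamma(\kappa)$ as a matching problem. Take a variable $x_{ij}$ for each ordered pair $(i,j)$ with $ij\in E$ and $j\in I$. Take also variables $q_{jd}$ and $s_j$ for $j\in I$ and $d\in T$. The system $M(\kappa)$ is

$$
\begin{aligned}
\sum_{i:\ \kappa(ij)=d}x_{ij}-q_{jd}&=0 &&\text{(the class row $(j,d)$)},\\
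\sum_{d\in T}q_{jd}+\sum_{k\in I:\ jk\in E}x_{jk}+2s_j&=2 &&\text{(the centre row $j$)},
\end{aligned}
$$

with bounds $0\le x\le3$ and $0\le q,s\le1$. The cost of a solution is $\sum c_{ij}x_{ij}$. The upper bound on $x$ is redundant and serves only to keep all bounds finite. In each column the absolute values of the entries sum to at most $2$, so this is a bidirected flow problem in the sense of Edmonds and Johnson [3].

An integer solution is a set of arcs with three properties:

- no arc enters a terminal;
- each inner vertex meets zero or two arcs;
- two arcs entering the same vertex have different colours.

**Lemma 3.2** *The minimum cost of an integer solution of $M(\kappa)$ is $\gamma(\kappa)$.*

*Proof.* Given a $\kappa$-packing, direct each route from both ends towards an inner vertex at which the colour changes. This gives an integer solution.

Conversely, the arcs of an integer solution split into routes and closed walks inside $I$. The closed walks have nonnegative cost, and we discard them. Both end arcs of a route leave a terminal. Hence some inner vertex of the route is entered twice, and the route is not monochromatic. ∎

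The next lemma is the heart of the proof. It says that an optimal packing may impose its own colour on the edges of a closed route without lowering $\gamma$.

**Lemma 3.3** *Let $Z$ be a minimum-cost $\kappa$-packing containing a circuit $P$ through a terminal $d$. Let $e=uv$ be an edge of $P$ with $\kappa(e)=d'\ne d$, and let $\kappa'$ arise from $\kappa$ by giving $e$ the colour $d$. Then $\gamma(\kappa')\ge\gamma(\kappa)$.*

*Proof.* The edge $e$ is inner, since both edges of $P$ at $d$ have colour $d$. So $\kappa'$ is a colouring and $c_e\ge0$. Let $Z'$ be a minimum-cost $\kappa'$-packing. If it is also a $\kappa$-packing, we are done. Otherwise it contains a route $P'$ through $e$ that is monochromatic under $\kappa$, with colour $d'$.

We delete $e$ from both packings and direct what remains. Routes other than $P$ and $P'$ are directed as in Lemma 3.2.

In $Z'$, direct the two halves of $P'-e$ from the terminal towards $u$ and $v$. This gives a vector $\xi'$ with $q_{ud'}=q_{vd'}=1$.

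In $Z$, walk along $P$ from $u$, away from $e$. Let $u^*$ be the first inner vertex, possibly $u$ itself, at which the two edges of $P$ have different colours. It exists because the last edge has colour $d\neq d'$. Direct this half of $P-e$ towards $u^*$ from both sides, and treat the half at $v$ in the same way. This gives a vector $\xi$ with $q_{ud'}=q_{vd'}=0$.

Both $\xi$ and $\xi'$ satisfy $M(\kappa)$, except that the centre rows $u$ and $v$ have left-hand side $1$. So $\xi'-\xi$ satisfies the homogeneous equations. We decompose it into trails as follows.

Write $\xi'-\xi$ as a sum of signed unit vectors without cancellation, and view each summand as a *link*. A link has a signed *end* in every row in which its column has an entry $\pm1$, and two ends in a row with entry $2$. In each row, pair the positive ends with the negative ends. The links then form trails, each of which is closed or terminates at both sides in a link with a single end.

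In the centre row $u$, each of $\xi$ and $\xi'$ has exactly one nonzero variable, and these two variables are different. So this row has exactly two ends, and the same holds for the centre row $v$. Let $W$ be the trail through the centre row $u$.

If $\Delta$ is the sum of some of the links, then $\xi+\Delta$ and $\xi'-\Delta$ lie coordinatewise between $\xi$ and $\xi'$. They therefore respect the bounds, and their total cost is that of $\xi+\xi'$. We choose $\Delta$ according to two cases.

*Case 1: $W$ avoids the centre row $v$.* Let $\Delta$ be the sum of all links of $W$. Then $\xi+\Delta$ has $q_{ud'}=1$ and $q_{vd'}=0$. Adding the arc $(u,v)$ and setting $q_{vd'}=1$ makes it a solution of $M(\kappa)$. In the same way, $\xi'-\Delta$ is completed by the arc $(v,u)$.

*Case 2: $W$ passes through the centre row $v$.* Let $\Delta$ be the sum of the links on a segment of $W$ between the centre rows $u$ and $v$. In both $\xi+\Delta$ and $\xi'-\Delta$, these two rows now have left-hand side $0$ or $2$, and all other rows hold. Setting $s_u=1$ or $s_v=1$ where needed gives two solutions of $M(\kappa)$.

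In both cases we have two integer solutions of $M(\kappa)$ of total cost at most $c(Z)+c(Z')$; in Case 2 this uses $c_e\ge0$. Each costs at least $\gamma(\kappa)=c(Z)$. Hence $\gamma(\kappa')=c(Z')\ge\gamma(\kappa)$. ∎

*Proof of Theorem 3.1.* We need a colouring $\kappa$ for which some minimum-cost $\kappa$-packing consists of $T$-paths. Increase the costs slightly, so that distinct edge sets have distinct costs and strict inequalities between costs of edge sets are preserved. A packing that is optimal for the new costs is optimal for the old ones, so we may work with the new costs.

The cost of a packing now determines its edge set, and the edge set determines its routes. So all colourings that maximize $\gamma$ have the same optimal packing $Z$.

Suppose that $Z$ contains a circuit $P$, through a terminal $d$. Among the maximizing colourings, choose $\kappa$ with as many edges of $P$ coloured $d$ as possible. Since $P$ is not monochromatic, it has an edge of another colour. By Lemma 3.3, giving this edge the colour $d$ yields another maximizing colouring. This contradicts the choice of $\kappa$. ∎

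## 4 Integrality for unit capacities

We use the following theorem of Edmonds and Johnson [3]; see also [15, Chapter 36].

**Theorem 4.1 (Edmonds and Johnson)** *Let $M$ be an integer matrix in which the absolute values in each column sum to at most $2$, and let $\beta$ and $h$ be integer vectors. For a set $U$ of rows, let $\partial U$ be the set of columns whose entries in $U$ have odd sum. The convex hull of the integer solutions of $M\xi=\beta$, $0\le\xi\le h$ is determined by these constraints together with*
$$\xi(\partial U\setminus R)+\sum_{k\in R}(h_k-\xi_k)\ge1\qquad\text{for all $U$ and all $R\subseteq\partial U$ with $\beta(U)+h(R)$ odd.}\tag{8}$$

*Proof of Theorem 2.2 for $b\equiv1$.* Let $(y,g)$ satisfy (1)–(5), and let $\kappa$ be any colouring. By Proposition 2.1 and Theorem 3.1, it suffices to show that $c\cdot y\ge\gamma(\kappa)$. Define $\xi=(x,q,s)$ by
$$x_{ij}:=\tfrac12\bigl(y_{ij}+g^{\kappa(ij)}_{ij}\bigr),\qquad q_{jd}:=\sum_{i:\ \kappa(ij)=d}x_{ij},\qquad s_j:=1-\ell(j).$$
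By (1), $x\ge0$ and $x_{ij}+x_{ji}=y_{ij}$ on inner edges. By (3), $x_{tj}=y_{tj}$ on edges at terminals. By (1), (2) and (4), $q_{jd}\le\ell(j)\le1$. So $\xi$ is a fractional solution of $M(\kappa)$ of cost $c\cdot y$. By Theorem 4.1 and Lemma 3.2, it remains to verify (8).

Suppose that $(U,R)$ violates (8). The variables $s_j$ never lie in $\partial U$. No $x_{ij}$ lies in $R$, since $3-x_{ij}\ge1$. So $R$ consists of variables $q_{jd}$, and $|R|$ is odd because all right-hand sides are even. Say that two rows are *on the same side* if both or neither are in $U$. We simplify $(U,R)$ in two steps, neither of which increases the left-hand side of (8).

First, suppose that the class row $(j,d)$ and the centre row $j$ are on different sides while $q_{jd}\notin R$. Move the class row to the other side. This removes the term $q_{jd}$, and it adds arc variables of total value at most $q_{jd}$.

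Second, fix $j\in I$. Since $\sum_d q_{jd}\le2$, at most two of the variables $q_{jd}$ lie in $R$; three would already contribute at least $1$. Suppose that exactly two do, say $q_{jd}$ and $q_{jd'}$. Move the centre row $j$ and its other class rows to the other side, and delete these two variables from $R$. This removes $2-q_{jd}-q_{jd'}$. It adds at most the total value of the arcs that meet the moved rows, which is $2\ell(j)-q_{jd}-q_{jd'}$.

After these steps, each $j$ has at most one variable $q_{jd}$ in $R$. A class row is on the side opposite to its centre row exactly when its variable is in $R$. Define
$$S:=\{j\mid\text{the centre row $j$ is in }U\},\qquad F:=\{j\mid q_{jd}\in R\text{ for some }d\}.$$
For $j\in F$, let $\tau(j)$ be this $d$, and let $D_j$ be the set of edges of colour $\tau(j)$ in $\delta(j)\cap\delta(S)$. This is an odd gate system.

We now evaluate the left-hand side of (8), expanding each $q_{jd}\in R$ as a sum of arc variables. Consider an arc $(i,j)$.

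- If $j\in F$ and $\kappa(ij)=\tau(j)$, then $x_{ij}$ lies in $\partial U$ exactly when $ij\notin\delta(S)$. It also occurs with coefficient $-1$ in $1-q_{j\tau(j)}$. Its total coefficient is $-[ij\in\delta(S)]$.
- Every other arc has coefficient $[ij\in\delta(S)]$.

The left-hand side of (8) therefore equals
$$|F|+y(\delta(S))-2\sum_{j\in F}\sum_{ij\in D_j}x_{ij}=\Phi ,$$
which is at least $1$ by (5). This is a contradiction. ∎

## 5 General capacities

Let $G'$ arise from $G$ by replacing each inner vertex $w$ by $b(w)$ pairwise nonadjacent copies of capacity $1$. A terminal has one copy, and we put $b(t):=1$. Each edge $ij$ is replaced by all edges between copies of $i$ and copies of $j$, each of cost $c_{ij}$.

Let $(y,g)$ satisfy (1)–(5) in $G$. Spread it evenly over $G'$, dividing the values on $ij$ by $b(i)b(j)$. The resulting point has the same cost and satisfies (1)–(4) in $G'$. We show that it satisfies (5) as well. In the next lemma, $y$, $a$ and $\ell$ refer to this point.

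**Lemma 5.1** *Suppose that a gate system of $G'$ has $w'\in F$ and $w''\notin F$, where $w'$ and $w''$ are copies of the same vertex. Then $\Phi\ge1$.*

*Proof.* The two copies have the same neighbours. Fix a neighbour $u$, and put $\eta:=y_{uw'}=y_{uw''}$ and $\alpha:=a_{w'}(uw')$. Put $\theta:=a_u(uw')=a_u(uw'')$ if $u\in F$, and $\theta:=0$ otherwise. We bound $\sigma:=\varphi(uw')+\varphi(uw'')$ from below.

Suppose first that $S$ does not separate $w'$ from $w''$. We claim that $\sigma\ge\alpha$. If neither edge is in $\delta(S)$, then $\varphi(uw')=\theta+\alpha$, and the claim holds. If both are, then $\varphi(uw'')\ge\eta-\theta$, and there are three possibilities.

- If $uw'\notin D_{w'}$, then $\varphi(uw')\ge\eta-\theta+\alpha\ge\alpha$.
- If $uw'$ lies in $D_{w'}$ but not in $D_u$, then $\varphi(uw')=\eta+\theta-\alpha$, and so $\sigma\ge2\eta-\alpha\ge\alpha$.
- If $uw'$ lies in both sets, then $\eta-\theta=\alpha$ by (6).

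Suppose next that $S$ separates $w'$ from $w''$. We claim that $\sigma\ge\eta-\alpha$. Exactly one of the two edges is in $\delta(S)$. If it is $uw'$, then $\sigma\ge(\eta-\theta-\alpha)+\theta$. If it is $uw''$, then $\sigma\ge(\theta+\alpha)+(\eta-\theta)$. Both bounds give the claim.

Summed over all neighbours $u$, each of $\alpha$ and $\eta-\alpha$ gives $\ell(w')$. By (7), $\Phi\ge(1-\ell(w'))+\ell(w')=1$. ∎

*Proof of Theorem 2.2.* Suppose that some odd gate system of $G'$ has $\Phi<1$. We make it uniform over the copies, one vertex $w$ of $G$ at a time. This is the familiar symmetrization argument of extremal graph theory.

By Lemma 5.1, either all copies of $w$ are in $F$ or none is. By (5), $\Phi$ is $|F|$ plus a sum of terms, one for each edge. The term of an edge depends only on the data of that edge and of its ends. Choose a copy of $w$ for which the terms of the incident edges have the smallest sum, and give every other copy the same data. This means the same membership of $S$, the same value of $\tau$, and the same membership of the corresponding edges in the sets $D$ at both ends.

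The result is an odd gate system, and $\Phi$ has not increased. Vertices treated earlier stay uniform. At the end we have the lift of an odd gate system of $G$, with the same value $\Phi<1$. This contradicts (5) in $G$.

So Section 4 applies to $G'$ and gives openly disjoint $T$-paths of total cost at most $c\cdot y$. Their images in $G$ are walks between distinct terminals, which together visit each $w\in I$ at most $b(w)$ times. Shortening them to paths removes only inner edges, so the cost does not increase. Together with Proposition 2.1, this proves the theorem. ∎

## 6 Non-returning paths

For $b\equiv1$, the same method handles the model of Pap [12], which includes odd $T$-paths and non-zero paths in group-labelled graphs. Let $\Omega$ be a finite set of colours. Each terminal $t$ has a colour $\omega_t$, and each edge $ij$ has mutually inverse permutations $\pi_{ij}$ and $\pi_{ji}$ of $\Omega$. A route is *returning* if the permutations along it carry the colour of one end to the colour of the other. We now pack non-returning routes that share no inner vertex.

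Index the flows by $\Omega$, reading the colour at the head of an arc, and make three changes to the linear program.

- The equation in (1) becomes $g^\omega_{ij}=-g^{\pi_{ji}(\omega)}_{ji}$.
- Constraint (3) becomes $g^\omega_{tj}=y_{tj}$ for $\omega=\pi_{tj}(\omega_t)$.
- In a gate system, $\tau$ takes values in $\Omega$, and an edge $uw\in D_u\cap D_w$ must satisfy $\pi_{uw}(\tau(u))=\tau(w)$.

**Theorem 6.1** *For $b\equiv1$ and admissible $c$, the optimum of this linear program equals the minimum cost of a packing of non-returning routes.*

*Proof.* The last identity in (6) now holds when $\pi_{uw}(\tau(u))=\tau(w)$. In Proposition 2.1, direct a route at $w$ away from the end whose colour arrives at $w$ as $\tau(w)$. There is at most one such end; if there is none, use the random direction.

A colouring now gives each edge $ij$ a colour at each end. The two colours are related by $\pi_{ij}$, and the colour at a terminal $t$ is $\omega_t$. A route is monochromatic if its two edges agree at each of its inner vertices. Monochromatic routes are returning, so every colouring again gives a relaxation. The class rows of $M(\kappa)$ use the colour at the head of an arc.

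In Lemma 3.3 and Theorem 3.1, let $P$ be a returning route. Read $d$ as the colour carried along $P$, and $d'$ as the old colour of $e$, both taken at the end of $e$ under consideration. The vertex $u^*$ exists, since otherwise $e$ would already have the carried colour. With these readings, the arguments of Sections 3 and 4 are unchanged. ∎

One feature of [10] is not recovered here. The odd-set constraints there can be separated by a minimum odd cut computation. In (5) the terminals $\tau(w)$ must be chosen as well, and we do not know how to do this in polynomial time. For $b\equiv1$, the polyhedron of Corollary 2.3 can still be separated indirectly, by [8, 16] and the ellipsoid method [5]. It also remains open whether the recolouring of Lemma 3.3 can be organized to finish after polynomially many matching computations.

## References

[1] M.A. Babenko and A.V. Karzanov, *On min-cost multiflow problem in node-capacitated undirected networks*, arXiv:1001.0125 (2010).

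[2] M. Burlet and A.V. Karzanov, *Minimum weight $(T,d)$-joins and multi-joins*, Discrete Math. **181** (1998), 65–76.

[3] J. Edmonds and E.L. Johnson, *Matching: a well-solved class of integer linear programs*, Combinatorial Structures and Their Applications, Gordon and Breach, New York, 1970, pp. 89–92.

[4] T. Gallai, *Maximum-minimum Sätze und verallgemeinerte Faktoren von Graphen*, Acta Math. Acad. Sci. Hungar. **12** (1961), 131–173.

[5] M. Grötschel, L. Lovász, and A. Schrijver, *The ellipsoid method and its consequences in combinatorial optimization*, Combinatorica **1** (1981), 169–197.

[6] H. Hirai and M. Ikeda, *Node-connectivity terminal backup, separately-capacitated multiflow, and discrete convexity*, arXiv:2008.10052 (2020).

[7] H. Hirai and G. Pap, *Tree metrics and edge-disjoint $S$-paths*, Math. Program. **147** (2014), 81–123.

[8] S. Iwata and Y. Kobayashi, *A weighted linear matroid parity algorithm*, SIAM J. Comput. **51** (2022).

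[9] A.V. Karzanov, *Multiflows and disjoint paths of minimum total cost*, Math. Program. **78** (1997), 219–242.

[10] J.C.M. Keijsper, R.A. Pendavingh, and L. Stougie, *A linear programming formulation of Mader's edge-disjoint paths problem*, J. Combin. Theory Ser. B **96** (2006), 159–163.

[11] W. Mader, *Über die Maximalzahl kreuzungsfreier $H$-Wege*, Arch. Math. (Basel) **31** (1978), 387–402.

[12] G. Pap, *Packing non-returning $A$-paths*, Combinatorica **27** (2007), 247–251.

[13] G. Pap, *A polynomial time algorithm for weighted node-disjoint $S$-paths*, Proc. 7th Hungarian-Japanese Symposium on Discrete Mathematics and Its Applications, 2011.

[14] A. Schrijver, *A short proof of Mader's $\mathcal S$-paths theorem*, J. Combin. Theory Ser. B **82** (2001), 319–321.

[15] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer-Verlag, Berlin, 2003.

[16] Y. Yamaguchi, *Shortest disjoint $\mathcal S$-paths via weighted linear matroid parity*, Proc. 27th International Symposium on Algorithms and Computation (ISAAC), 2016.
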